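# Near-Optimal Fairness and Reward Regret for Fairness of Exposure in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender is fair to its items, in the sense of Wang, Bai, Sun and Joachims (2021), if it shows each item with probability proportional to its merit. For $d$-dimensional linear bandits over $T$ rounds, they obtain fairness regret $\widetilde O(\kappa d\sqrt T)$ and reward regret $\widetilde O(d\sqrt T)$, where $\kappa$ measures the steepness of the merit function. We show that, under the same conditions, one algorithm has fairness regret $\widetilde O(\kappa\sqrt{dT})$ and reward regret $\widetilde O(\kappa d)$. The reward regret is thus polylogarithmic in $T$. Both bounds allow adaptively chosen contexts and do not depend on the number of arms. We prove that both are minimax optimal up to logarithmic factors when $T\ge\kappa^2d$, and that linear fairness regret is unavoidable for shorter horizons. The optimal algorithm takes exponential time. A simpler one, which needs only ridge regression and a scalar root search, has the same fairness regret and reward regret $\widetilde O(\min\{\kappa d^{3/2},d\sqrt T\})$.

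## 1 Introduction

An online platform that learns what to recommend also decides how attention is divided among the people who supply its items. An algorithm that only maximizes clicks eventually gives nearly all of that attention to one item, however small its lead. The FairX problem of Wang et al. (2021) replaces this target by the policy that exposes each item in proportion to its merit. A learner is then judged by two quantities. Its *fairness regret* is the exposure it misallocates relative to this policy, and its *reward regret* is the user utility it loses relative to this policy.

Wang et al. bound both regrets at the rate $\sqrt T$. For linear bandits their frequentist bounds are proportional to the dimension $d$. They point out that the known route to $\sqrt{dT}$ reward regret eliminates arms, and they expect it to conflict with fairness.

To see why much less reward need be lost, consider two albums whose click rates are known up to a small error. Any estimate of their fair shares is off by a proportional amount. If the platform deliberately errs toward the album that looks better, its unfairness stays of the same order. But it now loses reward only when it has ranked the albums wrongly, in which case their click rates are close. The loss is quadratic in the estimation error, and squared errors add up to a logarithm.

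We turn this observation into a sampling rule that tilts the estimated fair policy toward high-scoring arms. The table lists the resulting bounds without logarithmic factors. Here $\kappa=\max\{1,L/\gamma\}$ for an $L$-Lipschitz merit function with minimum $\gamma$.

| Setting | Result | Fairness regret | Reward regret |
|---|---|---|---|
| $K$ arms | FairX-UCB (Wang et al., 2021) | $\kappa\sqrt{KT}$ | $\sqrt{KT}$ |
| | Tilt-UCB | $\kappa\sqrt{KT}$ | $\min\{\kappa K,\sqrt{KT}\}$ |
| | Lower bound, $T\ge\kappa^2K$ | $\kappa\sqrt{KT}$ | |
| Linear | FairX-LinUCB (Wang et al., 2021) | $\kappa d\sqrt T$ | $d\sqrt T$ |
| | Tilt-LinUCB | $\kappa\sqrt{dT}$ | $\min\{\kappa d^{3/2},d\sqrt T\}$ |
| | **Tilt-Repair** | $\kappa\sqrt{dT}$ | $\kappa d$ |
| | Lower bounds, $T\ge\kappa^2d$ | $\kappa\sqrt{dT}$ | $\kappa d$ |

## 2 Related Work

Merit-based fairness of exposure comes from the ranking literature (Singh & Joachims, 2018). Its bandit formulation has been carried over to federated learning (Solanki et al., 2024), restless bandits (Sood et al., 2024) and combinatorial bandits (Sharma et al., 2026). These works extend the model. To our knowledge, the bounds of Wang et al. (2021) have remained the best frequentist bounds for general merit functions in the original model. Their Thompson sampling algorithm has fairness regret $\widetilde O(\kappa\sqrt{dT})$, but only on average over a Gaussian prior and with Gaussian noise. Other fairness criteria, such as those of Joseph et al. (2016) and Xue et al. (2026), use different benchmarks.

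For the merit function $e^{cz}$, the fair policy is the optimal policy of a KL-regularized bandit. Polylogarithmic regret for the regularized objective is known (Zhao et al., 2025; Ji et al., 2026; Wang, Hong & Wang, 2026). For linear classes with i.i.d. contexts, Pinsker's inequality turns the bound of Zhao et al. into fairness regret $\widetilde O(cd\sqrt T)$, and that of Wang, Hong and Wang into $\widetilde O(e^{O(c)}\sqrt{dT})$. Theorem 4.2.3 has leading term $c\sqrt{dT}$. Because the regularized objective contains an entropy term, these results do not give polylogarithmic reward regret.

In conventional linear bandits, elimination gives regret $\widetilde O(\sqrt{dT})$ when the contexts are fixed in advance (Chu et al., 2011). Jin (2026) shows that this rate is unattainable for adaptive contexts with many arms. That paper is the closest technical predecessor of Section 4.3. We take from it the family of *repaired* ridge predictors and the argument that few repairs suffice. Jin runs a bandit algorithm over this family at one accuracy level. We aggregate all levels into a regression estimate with a fourth-moment guarantee.

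Three older ideas also enter. Our sampling rule is a relative of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Its parameter is updated like the exponential prices of online packing (Buchbinder & Naor, 2009). The aggregation step is a form of defensive forecasting (Vovk et al., 2005).

## 3 Multi-Armed Bandits in the FairX Setting

We first recall the model and prove a lower bound. We then introduce the sampling rule that all our algorithms share.

### 3.1 Setting and Lower Bound

There are $K$ arms with rewards in $[-1,1]$ and unknown means $\mu_a$. In round $t$ the learner picks a distribution $\pi_t$, draws $a_t\sim\pi_t$ and observes a reward $r_t$. Given a merit function $f$, the optimal fair policy is $\pi^\star(a)=f(\mu_a)/\sum_{a'}f(\mu_{a'})$. The two regrets after $n$ rounds are

$$
\mathrm{FR}_n=\sum_{t=1}^n\|\pi^\star-\pi_t\|_1,\qquad 
\mathrm{RR}_n=\sum_{t=1}^n\langle\pi^\star-\pi_t,\mu\rangle .
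$$

As in Wang et al. (2021), the terms of $\mathrm{RR}_n$ are signed. Our analysis uses this: gains in some rounds pay for losses in others. We adopt their two conditions throughout, except in Theorem 4.2.3.

**Condition 3.1.1 (Minimum Merit).** $f\ge\gamma>0$ on $[-1,1]$.

**Condition 3.1.2 (Lipschitz Continuity).** $f$ is $L$-Lipschitz on $[-1,1]$.

With $\kappa=\max\{1,L/\gamma\}$, the conditions imply

$$
f(z)/f(z')\le1+\kappa|z-z'|\qquad\text{for all }z,z'\in[-1,1].\tag{1}
$$

Our upper bounds use only (1), so $f$ need not be monotone. Wang et al. show that fairness regret can be linear when $\kappa=\sqrt T$. The next theorem gives the dependence on all three parameters.

**Theorem 3.1.3 (Lower Bound on Fairness Regret).** *Let $K\ge2$, $\kappa\ge1$ and $f(z)=\max\{1,2+\kappa z\}$. For every $T$ and every algorithm, there is an instance with*

$$\mathbb E[\mathrm{FR}_T]\ge\tfrac1{60}\min\{T,\kappa\sqrt{KT}\}.$$

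Proofs are collected in Appendix A.

### 3.2 Tilt-UCB Algorithm

The rule $\mathrm{Tilt}(\hat\mu,u,\lambda)$ takes estimates $\hat\mu\in[-1,1]^K$, scores $u\in[-1,1]^K$ and a *price* $\lambda>0$. It returns a distribution $\rho$ and a *charge* $b$:

$$
\rho(a)\propto\frac{f(\hat\mu_a)}{\sqrt{\nu-u_a}},\qquad 
b=1-\sum_a\rho(a)\sqrt{\frac{\nu-u_a}{\lambda}},
$$

where $\nu>\max_au_a$ solves

$$
\sum_a\rho(a)(\nu-u_a)=\lambda .\tag{2}
$$

The left side of (2) is the ratio of $\sum_af(\hat\mu_a)(\nu-u_a)^{1/2}$ to $\sum_af(\hat\mu_a)(\nu-u_a)^{-1/2}$. It increases continuously from $0$ to $\infty$, so $\nu$ is unique and can be found by bisection. We treat it as exact. Jensen's inequality gives $b\in[0,1]$.

A low price makes $\rho$ nearly greedy, and a high price makes it nearly proportional to estimated merit. The charge measures how far $\rho$ has been tilted.

Fix $\delta\in(0,1)$ and put

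$$
\delta_0=\delta/7,\qquad G=d+d\ln(1+T/d)+2\ln(1/\delta_0),
$$

with $d=K$ in this section. If arm $a$ was pulled $N_{t,a}$ times before round $t$, let $\mu^{\rm r}_{t,a}$ be the sum of its rewards divided by $1+N_{t,a}$. Its *width* is $\omega_{t,a}=(1+N_{t,a})^{-1/2}$.

> **Algorithm 1: Tilt-UCB**
>
> Input: $f,\kappa,T,\delta,\alpha$. Set $B=3200\kappa^2G$ and $\lambda_1=1/B$. For $t=1,\dots,T$:
> 1. Set $u_{t,a}=\min\{1,\mu^{\rm r}_{t,a}+\alpha\omega_{t,a}\}$ for every arm.
> 2. Compute $(\pi_t,b_t)=\mathrm{Tilt}(\mu^{\rm r}_t,u_t,\lambda_t)$.
> 3. Draw $a_t\sim\pi_t$ and observe $r_t$.
> 4. Set $\lambda_{t+1}=\lambda_t(1+b_t/B)$.

Up to constants, tilting gains $\lambda_tb_t$ in score, while estimation error loses $\lambda_t\kappa^2$ times the squared error. Step 4 raises the price only as fast as the gains accumulate. The gains therefore cover the whole error budget at the current price, apart from an initial deficit $\lambda_1B$.

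**Theorem 3.2.1 (Tilt-UCB Fairness Regret).** *Set $\alpha=1+\sqrt{2\ln(2KT/\delta_0)}$. With probability at least $1-\delta$, $\mathrm{FR}_T=\widetilde O(\kappa\sqrt{KT})$.*

**Theorem 3.2.2 (Tilt-UCB Reward Regret).** *On the same event, $\max_{n\le T}\mathrm{RR}_n=\widetilde O(\min\{\kappa K,\sqrt{KT}\})$.*

Here $\widetilde O$ hides factors polylogarithmic in $T,d,\kappa$ and $1/\delta$. The $\Omega(\sqrt{KT})$ reward lower bound discussed by Wang et al. uses an infinitely steep merit function. Theorem 3.2.2 shows that it does not persist for any fixed merit function satisfying the two conditions.

## 4 Linear Bandits in the FairX Setting

We now allow contexts. We first apply Algorithm 1 with ridge estimates, and then refine the estimates to reach the optimal rates.

### 4.1 Setting and Lower Bounds

In round $t$ each arm has a context $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$, and mean $\mu_{t,a}=\theta^\star\cdot x_{t,a}$. The contexts may depend on $\theta^\star$ and on the history. The noise $\eta_t=r_t-\mu_{t,a_t}$ is $1$-sub-Gaussian given the history, the current contexts and $a_t$. The regrets are defined as before, with $\mu_t$ and $\pi^\star_t(a)\propto f(\mu_{t,a})$. We assume

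$$
\|\theta^\star\|_2\le\sqrt d,\qquad |\mu_{t,a}|\le1 .\tag{3}
$$

This is weaker than the assumption $\|\theta^\star\|_2\le1$ of Wang et al. It also covers Section 3, with the standard basis as contexts. Hence Theorem 3.1.3 gives the fairness lower bound $\frac1{60}\min\{T,\kappa\sqrt{dT}\}$ for $d\ge2$. For reward regret we have the following.

**Theorem 4.1.1 (Lower Bound on Reward Regret).** *Let $\kappa\ge1$, $T\ge\kappa^2d$ and $f(z)=\max\{1,2+\kappa z\}$. For every algorithm, there is a two-armed instance with contexts fixed in advance such that $\mathbb E[\mathrm{RR}_T]\ge\kappa d/864$.*

Minimax optimality below refers to the class (3) and the worst merit function with a given $\kappa$. The hard instances also satisfy $\|\theta^\star\|_2\le1$ when $T\ge d^2$ (for fairness) and when $\kappa\ge\sqrt d/3$ (for reward).

### 4.2 Tilt-LinUCB Algorithm

Write $x_t=x_{t,a_t}$, let $\mathrm{clip}$ denote projection onto $[-1,1]$, and define

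$$
V_t=I_d+\sum_{i<t}x_ix_i^\top,\qquad
\mu^{\rm r}_{t,a}=\mathrm{clip}\Big(x_{t,a}^\top V_t^{-1}\sum_{i<t}r_ix_i\Big),\qquad
\omega_{t,a}=\|x_{t,a}\|_{V_t^{-1}} .
$$

For basis contexts these agree with Section 3.2. Tilt-LinUCB is Algorithm 1 with these quantities and $\alpha=\sqrt G$.

**Theorem 4.2.1 (Tilt-LinUCB Fairness Regret).** *With probability at least $1-\delta$,*

$$\mathrm{FR}_T=O\big(\kappa\sqrt{GT\ln(1+T)}\big)=\widetilde O(\kappa\sqrt{dT}).$$

**Theorem 4.2.2 (Tilt-LinUCB Reward Regret).** *On the same event,*

$$\max_{n\le T}\mathrm{RR}_n=\widetilde O\big(\min\{\kappa d^{3/2},d\sqrt T\}\big).$$

Optimism enters only the scores. The merits are evaluated at the ridge predictions, so the fairness regret does not pay for the confidence radius. The algorithm also avoids the non-convex program of FairX-LinUCB.

For $f(z)=e^{cz}$, the constant $\kappa$ is exponential in $c$. A small amount of forced exploration removes this dependence.

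**Theorem 4.2.3 (Log-Lipschitz Merit).** *Assume only that $f>0$ and that $\ln f$ is $c$-Lipschitz on $[-1,1]$, with $c\ge1$. Run Tilt-LinUCB with $\kappa=2c$ and one change: whenever some arm has $\alpha\omega_{t,a}>1/c$, pull such an arm and set $b_t=0$. With probability at least $1-\delta$,*

$$
\mathrm{FR}_T=\widetilde O(c\sqrt{dT}+c^2d^2),\qquad\max_{n\le T}\mathrm{RR}_n=\widetilde O(c^2d^2).
$$

### 4.3 Tilt-Repair Algorithm

The remaining factor $\sqrt d$ in Theorem 4.2.2 comes from the bonus $\sqrt G\,\omega$. We replace it by $\kappa\omega^2$, whose total is $\widetilde O(\kappa d)$. The scores are then no longer upper confidence bounds, and the fair policy may profit from arms that we badly underestimate. We control this with an estimator whose errors rarely exceed the width by much, and with a little extra exploration.

**The estimator.** Let $\mathcal K$ be the set of powers of two in $[1,\sqrt G]$. Following Jin (2026), we use ridge regression with scheduled corrections, called repairs. A *script* $\sigma$ consists of a level $k\in\mathcal K$ and a list of $m\le2G/k^2$ pairs $(t_i,\tau_i)\in[T]\times\{\pm1\}$. It keeps a vector $\vartheta^\sigma_t$ and a weight $W^\sigma_t$, starting from $\vartheta^\sigma_1=0$ and $W^\sigma_1=(4k)^{-1}(4T)^{-m}$. For each arm it computes

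$$
\vartheta^\sigma_{t,a}=\vartheta^\sigma_t+k\Big(\sum_{i:t_i=t}\tau_i\Big)\frac{V_t^{-1}x_{t,a}}{\omega_{t,a}},\qquad 
\xi^\sigma_{t,a}=\mathrm{clip}(\vartheta^\sigma_{t,a}\cdot x_{t,a}).
$$

We read $0/0$ as $0$ throughout. The script's *stake* against a forecast $z$ is

$$
\phi^\sigma_{t,a}(z)=\operatorname{sign}(\xi^\sigma_{t,a}-z)\,\big(|\xi^\sigma_{t,a}-z|-k\omega_{t,a}\big)_+ .
$$

Let $\tilde\mu_{t,a}$ be the smallest $z\in[-1,1]$ with $\sum_\sigma W^\sigma_t\phi^\sigma_{t,a}(z)=0$. It exists because the sum is continuous, nonnegative at $-1$ and nonpositive at $1$. The estimate $\hat\mu_{t,a}$ is the projection of $\tilde\mu_{t,a}$ onto the interval $\mu^{\rm r}_{t,a}\pm\sqrt G\,\omega_{t,a}$, and it lies in $[-1,1]$. After the round, with $\phi^\sigma_t=\phi^\sigma_{t,a_t}(\tilde\mu_{t,a_t})$, we update

$$
\begin{aligned}
\vartheta^\sigma_{t+1}&=\vartheta^\sigma_{t,a_t}+V_{t+1}^{-1}x_t\,(r_t-\vartheta^\sigma_{t,a_t}\cdot x_t),\\
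W^\sigma_{t+1}&=W^\sigma_t\exp\!\big(\phi^\sigma_t(r_t-\tilde\mu_{t,a_t})/10-(\phi^\sigma_t)^2/20\big).
\end{aligned}\tag{4}
$$

**The exploration distribution.** Let $\ell=\lfloor\log_2(1+2\kappa)\rfloor+1\ge2$. Given $\hat\mu\le u$, put $v=\max_au_a$ and partition the arms into

$$
S_j=\{a:\ 2^{j-1}\le1+\kappa(v-\hat\mu_a)<2^j\},\qquad j=1,\dots,\ell .
$$

The distribution $q(\hat\mu,u)$ spreads mass $2^{-j}$ uniformly over each nonempty $S_j$. It adds the remaining mass to an arm with $u_a=v$.

> **Algorithm 2: Tilt-Repair**
>
> Input: $f,\kappa,T,\delta$. Set $\Lambda=\ln(8TG/\delta_0)$, $\Gamma=3\cdot10^4G\Lambda^2$, $B=900\kappa^2\Gamma$ and $\lambda_1=6\ell/\kappa$. For $t=1,\dots,T$:
> 1. Observe the contexts, compute $\hat\mu_t$, and set $u_{t,a}=\min\{1,\hat\mu_{t,a}+\kappa\omega_{t,a}^2\}$.
> 2. Compute $(\rho_t,b_t)=\mathrm{Tilt}(\hat\mu_t,u_t,\lambda_t)$.
> 3. Draw $a_t$ from $\pi_t=(1-b_t/2)\rho_t+(b_t/2)\,q(\hat\mu_t,u_t)$ and observe $r_t$.
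> 4. Apply (4) and set $\lambda_{t+1}=\lambda_t(1+b_t/B)$.

The next two theorems are our main result.

**Theorem 4.3.1 (Tilt-Repair Fairness Regret).** *With probability at least $1-\delta$,*

$$\mathrm{FR}_T=O\big(\kappa\Lambda\sqrt{GT\ln(1+T)}\big)=\widetilde O(\kappa\sqrt{dT}).$$

**Theorem 4.3.2 (Tilt-Repair Reward Regret).** *On the same event,*

$$\max_{n\le T}\mathrm{RR}_n=O\big(\kappa G\Lambda^2\ln(2\kappa)\big)=\widetilde O(\kappa d).$$

For $T\ge\kappa^2d$, both bounds match Section 4.1 up to logarithmic factors, so neither regret has to be traded for the other. In this range $\kappa d\le\sqrt{dT}$. The reward regret of elimination algorithms is therefore compatible with optimal fairness, even for adaptive contexts.

## 5 Conclusions

We determined the minimax fairness and reward regret of linear FairX bandits for $T\ge\kappa^2d$, up to logarithmic factors, and attained both with one algorithm. The results are theoretical and the constants are not optimized. Our algorithms take $T$ and $\kappa$ as inputs. Unlike those of Wang et al., our reward bounds use the conditions on $f$ that the fairness bounds already require.

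Two questions remain. Tilt-Repair keeps exponentially many scripts, and we do not know whether an efficient algorithm can match both of its guarantees. We also do not know whether the factor $K$ in the reward bound $\kappa K$ is necessary when the arms never change.

## A Proofs of the Theorems

For a distribution $\pi$ on the arms, $E_\pi$ denotes the average over $a\sim\pi$. Let $H^2(\pi,\pi')=\sum_a(\sqrt{\pi(a)}-\sqrt{\pi'(a)})^2$. This is convex in $\pi$ and at most $2$, and Cauchy–Schwarz gives $\|\pi-\pi'\|_1\le2H(\pi,\pi')$.

### A.1 Proof of Theorem 3.1.3

We use Assouad's method with rewards in $\{\pm1\}$. For $\Delta\le1/3$, the KL divergence between the reward laws with means $\Delta$ and $-\Delta$ is $\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$.

Let $m=\lfloor K/2\rfloor\ge K/3$ and $\Delta=\frac15\min\{1/\kappa,\sqrt{K/T}\}$. For $\tau\in\{\pm1\}^m$, give arms $2i-1$ and $2i$ the means $\tau_i\Delta$ and $-\tau_i\Delta$. A leftover arm has mean $0$. The merits sum to $2K$, so $\pi^\star(2i-1)-\pi^\star(2i)=\tau_i\kappa\Delta/K$. With $D_{t,i}=\pi_t(2i-1)-\pi_t(2i)$,

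$$
\|\pi^\star-\pi_t\|_1\ge\frac{\kappa\Delta}K\sum_{i=1}^m\mathbf 1\{\tau_iD_{t,i}\le0\}.
$$

Let $P_\tau$ be the law of the interaction, and let $\tau^i$ be $\tau$ with sign $i$ flipped. By the chain rule, $\mathrm{KL}(P_\tau,P_{\tau^i})$ is at most $3\Delta^2$ times the expected number of pulls of pair $i$. Hence $\sum_i\mathrm{KL}(P_\tau,P_{\tau^i})\le3\Delta^2T$. Pinsker's and Jensen's inequalities give

$$
\frac1m\sum_i\mathrm{TV}(P_\tau,P_{\tau^i})\le\sqrt{\frac{3\Delta^2T}{2m}}\le\frac12 .
$$

Also, $P_\tau(\tau_iD_{t,i}\le0)+P_{\tau^i}(-\tau_iD_{t,i}\le0)\ge1-\mathrm{TV}(P_\tau,P_{\tau^i})$. So the event $\tau_iD_{t,i}\le0$ has probability at least $1/4$ on average over $i$ and $\tau$. The expected fairness regret, averaged over $\tau$, is at least $Tm\kappa\Delta/(4K)\ge T\kappa\Delta/12$, as claimed. ∎

### A.2 Proof of Theorem 4.1.1

Let $\Delta=1/(3\kappa)$ and $m=\lceil\kappa^2/24\rceil\le\kappa^2$. Take $\theta^\star=\Delta\tau$ with $\tau$ uniform on $\{\pm1\}^d$, and rewards in $\{\pm1\}$. Split the first $dm\le T$ rounds into $d$ blocks of length $m$. In block $i$ the two contexts are the $i$th basis vector and its negative. All later contexts are zero and cause no regret.

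In a round $t$ of block $i$, the fair policy earns $\kappa\Delta^2/2$. The learner earns $\tau_i\Delta(\pi_t(1)-\pi_t(2))$. Fix the other signs. The learner has seen at most $m-1$ rewards from block $i$, so the laws of $\pi_t$ under $\tau_i=\pm1$ are within total variation distance

$$\sqrt{3\Delta^2(m-1)/2}\le\kappa\Delta/4 .$$

Its expected reward is therefore at most $\kappa\Delta^2/4$. Summing over rounds, the regret averaged over $\tau$ is at least $dm\kappa\Delta^2/4\ge\kappa d/864$. ∎

### A.3 Proof of Theorems 3.2.1, 3.2.2, 4.2.1 and 4.2.2

We analyze one round, then the price, then the ridge estimates.

Fix a round and let $(\rho,b)=\mathrm{Tilt}(\hat\mu,u,\lambda)$. Define

$$
y_a=\kappa|\mu_a-\hat\mu_a|,\qquad w_a=\frac{f(\mu_a)}{f(\hat\mu_a)},\qquad s_a=\sqrt{\frac{\nu-u_a}\lambda},\qquad h_a=s_aw_a,
$$

and put $I=E_\rho y^2$ and $\bar h=E_\rho h$. By (1),

$$
(1+y_a)^{-1}\le w_a\le1+y_a,\tag{5}
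$$

so $|w_a-1|\le y_a$. This subsection uses $f$ only through (5). The definitions give

$$
\pi^\star(a)=\rho(a)h_a/\bar h,\qquad E_\rho s^2=1,\qquad E_\rho s=1-b,\qquad E_\rho(s-1)^2=2b .
$$

By Cauchy–Schwarz,

$$
|\bar h-(1-b)|\le E_\rho[sy]\le\sqrt I .\tag{6}
$$

**Lemma A.3.1.** *For every arm, $(h-1)(1-s^2)\le2y^2$. If $|s-1|>2y$, then $(h-1)(1-s^2)\le-(s-1)^2$.*

*Proof.* The product is positive only if $s<1<h$ or $h<1<s$. In the first case, $h-1\le y$ and $s>1/w\ge1-y$, so $1-s^2\le2y$. In the second case, $1-h\le y/(1+y)$ and $s<1/w\le1+y$, so $s^2-1\le y(2+y)$. This proves the first claim.

If $s>1+2y$, then $h-1\ge\frac{s-1-y}{1+y}\ge\frac{s-1}{s+1}$. If $s<1-2y$, then $1-h\ge1-s-sy\ge(1-s)(1-s/2)\ge\frac{1-s}{1+s}$. Multiplying by $|1-s^2|$ proves the second claim. ∎

**Lemma A.3.2 (One Round).**

*(a) $\lambda b\le1$ and $H^2(\rho,\pi^\star)\le4b+2I$.*

*(b) Let $|z_a|\le y_a$ for all $a$, and put $\Phi=E_\rho[y^2+y^3\mathbf 1\{z>0\}]$. If $\Phi\le1/64$, then*

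$$\langle\pi^\star-\rho,\ u/\lambda+z\rangle\le16\Phi-\tfrac23b .$$

*(c) $\langle\pi^\star-\rho,u\rangle\le\frac23\lambda(160I-b)$.*

*Proof.* (a) We have $2b\le E_\rho|s^2-1|=E_\rho|u-E_\rho u|/\lambda\le2/\lambda$.

Let $p\in[0,1]$ be the inner product of the unit vectors $\sqrt\rho$ and $\sqrt{\pi^\star}$. Then $H^2=2(1-p)\le2(1-p^2)$. The number $1-p^2$ is the squared distance from $\sqrt\rho$ to the line spanned by $\sqrt{\pi^\star}$, and this line contains $\sqrt{\rho h}$. Thus $H^2\le2E_\rho(\sqrt h-1)^2$. Since $\sqrt h$ lies between $s$ and $w$, we have $(\sqrt h-1)^2\le(s-1)^2+y^2$. The claim follows.

(b) The vector $u/\lambda$ differs from $1-s^2$ by a constant. So the left side equals $N/\bar h$, where

$$
N=E_\rho[(h-\bar h)(1-s^2+z)]=E_\rho[(h-1)(1-s^2+z)]+(1-\bar h)E_\rho z .
$$

Consider one arm. If $|s-1|>2y$, then $|z|\le|1-s^2|/2$, and Lemma A.3.1 gives $(h-1)(1-s^2+z)\le-\frac12(s-1)^2$. If $|s-1|\le2y$, then $-3y\le h-1\le3y+2y^2$, and

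$$
(h-1)(1-s^2+z)\le5y^2+2y^3\mathbf 1\{z>0\}\le7y^2+2y^3\mathbf 1\{z>0\}-\tfrac12(s-1)^2 .
$$

The first term of $N$ is therefore at most $7\Phi-b$. By (6), the second is at most $(b+\sqrt I)\sqrt I\le b/8+\Phi$. Hence $N\le8\Phi-\frac34b$.

If this bound is nonpositive, the claim follows from $\bar h\le9/8$. Otherwise $b\le1/6$, so (6) gives $\bar h\ge1/2$, and the claim again follows.

(c) If $I\le1/64$, apply (b) with $z=0$. Otherwise $\frac23(160I-b)\ge1$, while $\langle\pi^\star-\rho,u\rangle\le\nu-E_\rho u=\lambda$. ∎

**Lemma A.3.3 (Price).** *Suppose $B\ge1$, $\lambda_1B\ge1$, $b_t\in[0,1]$, $\lambda_tb_t\le1$ and $\lambda_{t+1}=\lambda_t(1+b_t/B)$. Then $\sum_{t\le T}b_t\le2B\ln(1+T)$. If moreover $C_t\ge0$ and $\sum_{t\le T}C_t\le B$, then*

$$\sum_{t\le n}\lambda_t(C_t-b_t)\le\lambda_1B\qquad\text{for all }n\le T .$$

*Proof.* The update gives $\sum_{t\le n}\lambda_tb_t=B(\lambda_{n+1}-\lambda_1)$. Thus $\lambda_{T+1}/\lambda_1\le1+T$, and the first claim follows from $\ln(1+b_t/B)\ge b_t/(2B)$. The price is nondecreasing, so $\sum_{t\le n}\lambda_tC_t\le\lambda_{n+1}B$. Subtracting gives the second claim. ∎

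We turn to estimation. Write $\omega_t=\omega_{t,a_t}\le1$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives

$$
\sum_{t\le T}\ln(1+\omega_t^2)\le d\ln(1+T/d),\qquad\text{and hence}\qquad\sum_{t\le T}\omega_t^2\le2G .\tag{7}
$$

Ville's inequality states that a nonnegative supermartingale starting at a value at most $1$ ever exceeds $1/p$ with probability at most $p$. Suppose $X_{t,a}\in[0,R]$ is determined before $a_t$ is drawn. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{t\le n}(E_{\pi_t}X_t/2-X_{t,a_t})/R\big)$ is a supermartingale. So with probability at least $1-\delta_0$,

$$
\sum_{t\le T}E_{\pi_t}X_t\le2\sum_{t\le T}X_{t,a_t}+2R\ln(1/\delta_0).\tag{8}
$$

Call a sequence *predictable* if its $t$th term is determined by $\theta^\star$, the history, the current contexts and $a_t$. Define

$$Y_t(g)=\eta_t^2-\frac{(\eta_t-g)^2}{1+\omega_t^2}.$$

The next lemma is a form of the usual method of mixtures.

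**Lemma A.3.4.** *(a) Let $\vartheta^+=\vartheta+V_{t+1}^{-1}x_t(r_t-\vartheta\cdot x_t)$ and $g=(\vartheta-\theta^\star)\cdot x_t$. Then*

$$\|\vartheta^+-\theta^\star\|_{V_{t+1}}^2=\|\vartheta-\theta^\star\|_{V_t}^2+Y_t(g).$$

*(b) Let $(g_t)$ be predictable and $k\ge1$. With probability at least $1-\delta_0/k$, we have $\sum_{t\le n}Y_t(g_t)\le G-d+2\ln k$ for all $n\le T$.*

*Proof.* (a) Since $x_t^\top V_{t+1}^{-1}x_t=\omega_t^2/(1+\omega_t^2)$, the increment is

$$g^2+2g(\eta_t-g)+(\eta_t-g)^2\frac{\omega_t^2}{1+\omega_t^2}=Y_t(g).$$

(b) The average of $e^{\zeta\eta_t-\zeta^2/2}$ over $\zeta\sim\mathcal N(g_t,\omega_t^2)$ equals $e^{Y_t(g_t)/2}(1+\omega_t^2)^{-1/2}$. By sub-Gaussianity, it has conditional mean at most $1$. Apply Ville's inequality to the product of these terms, and use (7). ∎

**Lemma A.3.5 (Ridge Estimates).** *For any algorithm, with probability at least $1-4\delta_0$,*

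$$
|\mu^{\rm r}_{t,a}-\mu_{t,a}|\le\sqrt G\,\omega_{t,a}\ \ \forall t,a,\qquad
\sum_{t\le T}E_{\pi_t}(\mu^{\rm r}_t-\mu_t)^2\le20G,\qquad
\sum_{t\le T}\sum_a\pi_t(a)\omega_{t,a}^2\le5G .
$$

*The first statement alone fails with probability at most $\delta_0$.*

*Proof.* The ridge estimate $\hat\theta_t=V_t^{-1}\sum_{i<t}r_ix_i$ follows the recursion of Lemma A.3.4(a), starting from $0$. With $g_t=(\hat\theta_t-\theta^\star)\cdot x_t$,

$$0\le\|\hat\theta_{n+1}-\theta^\star\|^2_{V_{n+1}}\le d+\sum_{t\le n}Y_t(g_t).$$

Lemma A.3.4(b) with $k=1$ bounds this by $G$, and Cauchy–Schwarz gives the first statement. Next,

$$2Y_t(g_t/2)-Y_t(g_t)=\frac{\omega_t^2\eta_t^2+g_t^2/2}{1+\omega_t^2}\ge\frac{g_t^2}4 .$$

Applying Lemma A.3.4(b) to $(g_t/2)$ and using $\sum_tY_t(g_t)\ge-d$, we get $\sum_tg_t^2\le8G$. Clipping only reduces the error, so (8) with $R=4$ gives the second statement. The third follows from (7) and (8) with $R=1$. ∎

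*Proof of the four theorems.* We work on the event of Lemma A.3.5. In the linear case it gives $|\mu^{\rm r}_{t,a}-\mu_{t,a}|\le\alpha\omega_{t,a}$. In the multi-armed case, apply Hoeffding's inequality with a union bound over arms and sample sizes. Outside a further event of probability $\delta_0$,

$$
|\mu^{\rm r}_{t,a}-\mu_a|\le\frac{1+\sqrt{2N_{t,a}\ln(2KT/\delta_0)}}{1+N_{t,a}}\le\alpha\omega_{t,a}.
$$

In both cases $0\le u_{t,a}-\mu_{t,a}\le2\alpha\omega_{t,a}$ and $160\sum_tI_t\le B$.

Write $H_t=H(\pi_t,\pi^\star_t)$. Lemmas A.3.2(a) and A.3.3 give $\sum_tH_t^2\le9B\ln(1+T)$. By Cauchy–Schwarz,

$$\mathrm{FR}_T\le6\sqrt{BT\ln(1+T)},$$

which proves Theorems 3.2.1 and 4.2.1.

For the reward, use $p-p'\le2\sqrt p\,(\sqrt p-\sqrt{p'})$ on each arm, together with $u_t\ge\mu_t$:

$$
\begin{aligned}
\langle\pi^\star_t-\pi_t,\mu_t\rangle
&=\langle\pi^\star_t-\pi_t,u_t\rangle+\langle\pi_t-\pi^\star_t,u_t-\mu_t\rangle\\
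&\le\langle\pi^\star_t-\pi_t,u_t\rangle+2H_t\sqrt{E_{\pi_t}(u_t-\mu_t)^2}.
\end{aligned}
$$

By Lemmas A.3.2(c) and A.3.3, every partial sum of the first terms is at most $\lambda_1B=1$. Also $\sum_tE_{\pi_t}(u_t-\mu_t)^2\le20\alpha^2G$. Hence, for all $n\le T$,

$$
\mathrm{RR}_n\le1+2\sqrt{20\alpha^2G\,\min\{2T,\ 9B\ln(1+T)\}} .
$$

Substituting the two values of $\alpha$ proves Theorems 3.2.2 and 4.2.2. ∎

### A.4 Proof of Theorem 4.2.3

A forced round has $\omega_t^2>1/(c^2G)$. By (7) there are at most $2c^2G^2$ such rounds, and each adds at most $2$ to either regret.

On the event of Lemma A.3.5, every other round has $c|\mu^{\rm r}_{t,a}-\mu_{t,a}|\le1$ for all arms. Since $e^x\le1+2x$ on $[0,1]$, inequality (5) holds there with $\kappa=2c$. The preceding proof applies to these rounds, with $C_t=b_t=0$ in the forced ones. They contribute $\widetilde O(c\sqrt{dT})$ fairness regret and $\widetilde O(cd^{3/2})$ reward regret. ∎

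### A.5 Proof of Theorems 4.3.1 and 4.3.2

The proof rests on one statement about the estimator and one about a single round.

**Proposition A.5.1 (Fourth-Moment Bound).** *For any sequence of policies, with probability at least $1-\delta$, the estimator of Section 4.3 satisfies*

$$
\sum_{t\le T}E_{\pi_t}Z_t\le\Gamma,\qquad\text{where}\qquad Z_{t,a}=\omega_{t,a}^2+\frac{(\mu_{t,a}-\hat\mu_{t,a})^4}{\omega_{t,a}^2}.
$$

**Proposition A.5.2 (One Round without Optimism).** *Let $\hat\mu\le u$ and $\lambda\ge6\ell/\kappa$. Let $(\rho,b)=\mathrm{Tilt}(\hat\mu,u,\lambda)$, $q=q(\hat\mu,u)$ and $\pi=(1-b/2)\rho+(b/2)q$. Define*

$$
\psi_a=y_a^2+y_a^3\mathbf 1\{\mu_a>u_a\}+\kappa(u_a-\hat\mu_a),\qquad J=E_\pi\psi .
$$

*Then $H^2(\pi,\pi^\star)\le5b+4J$ and $\langle\pi^\star-\pi,\mu\rangle\le\frac\lambda2(600J-b)$.*

*Proof of the theorems.* We first check that $\psi_{t,a}\le\frac32\kappa^2Z_{t,a}$. Drop the indices. If $\omega=0$, then $\mu=\hat\mu=u=0$ and both sides vanish. Otherwise $y^2\le\kappa^2Z/2$ by the AM–GM inequality, and $\kappa(u-\hat\mu)\le\kappa^2\omega^2$. If $\mu>u$, then $u<1$, so $\mu-\hat\mu>\kappa\omega^2$ and $y^3\le\kappa^2(\mu-\hat\mu)^4/\omega^2$. Adding the three bounds gives the inequality.

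On the event of Proposition A.5.1 we therefore have $600\sum_tJ_t\le900\kappa^2\Gamma=B$. Proposition A.5.2 and Lemma A.3.3 give

$$
\mathrm{RR}_n\le\lambda_1B/2=2700\,\ell\kappa\Gamma\qquad\text{for all }n\le T .
$$

They also give $\sum_tH^2(\pi_t,\pi_t^\star)\le11B\ln(1+T)$, and so $\mathrm{FR}_T\le2\sqrt{11BT\ln(1+T)}$. ∎

#### A.5.1 Estimation analysis

*Proof of Proposition A.5.1.* Write $\tilde e_t=\mu_{t,a_t}-\tilde\mu_{t,a_t}$ and $e_t=\mu_{t,a_t}-\hat\mu_{t,a_t}$.

*Step 1: each level has an accurate script.* This step adapts the argument of Jin (2026). Fix $k\in\mathcal K$ and consider an auxiliary process $\vartheta$ that knows $\theta^\star$ and starts at $0$. Once $a_t$ is drawn, and as long as $g=(\vartheta-\theta^\star)\cdot x_t$ has $|g|>k\omega_t$, it makes the repair

$$\vartheta\leftarrow\vartheta-\operatorname{sign}(g)\,kV_t^{-1}x_t/\omega_t .$$

It then observes $r_t$ and makes the update of Lemma A.3.4(a).

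A repair changes $\|\vartheta-\theta^\star\|_{V_t}^2$ by $k^2-2k|g|/\omega_t\le-k^2$, so the loop ends. The errors $g_t$ left after the repairs are predictable and satisfy $|g_t|\le k\omega_t$. Let $m$ be the total number of repairs. By Lemma A.3.4, with probability at least $1-\delta_0/k$,

$$k^2m\le d+\sum_tY_t(g_t)\le G+2\ln k\le2G .$$

On this event, the times and signs of the repairs form a script $\sigma_k$ of level $k$. This script reproduces the auxiliary process on the played arms.

*Step 2: the total weight stays bounded.* Initially,

$$\sum_\sigma W_1^\sigma\le\sum_{k\in\mathcal K}\frac1{4k}\sum_{m\ge0}\frac{(2T)^m}{(4T)^m}\le1 .$$

Condition on the history, the contexts and $a_t$, and put $\zeta=\phi^\sigma_t\tilde e_t/10$. Both $|\phi_t^\sigma|$ and $|\tilde e_t|$ are at most $2$, so $|\zeta|\le2/5$ and $\zeta^2\le(\phi_t^\sigma)^2/25$. The conditional mean of $W^\sigma_{t+1}/W^\sigma_t$ is at most

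$$\exp\big(\zeta+(\phi^\sigma_t)^2/200-(\phi^\sigma_t)^2/20\big)\le e^{\zeta-\zeta^2}\le1+\zeta .$$

The forecast was chosen so that $\sum_\sigma W_t^\sigma\phi_t^\sigma=0$. Hence the total weight is a supermartingale, and it stays at most $1/\delta_0$ with probability at least $1-\delta_0$.

*Step 3: an accurate script stakes little.* Let $\phi_t$ be the stake against $\tilde\mu_{t,a_t}$ computed from the clipped prediction of the level-$k$ auxiliary process. This sequence is predictable, although the identity of $\sigma_k$ depends on the whole trajectory. The prediction is within $k\omega_t$ of $\mu_{t,a_t}$, so

$$\phi_t\tilde e_t\ge\phi_t^2,\qquad|\phi_t|\ge(|\tilde e_t|-2k\omega_t)_+ .$$

By sub-Gaussianity and Ville's inequality, with probability at least $1-\delta_0/k$,

$$\sum_t\phi_t\eta_t/10\ge-\sum_t\phi_t^2/200-\ln(k/\delta_0).$$

Since $r_t-\tilde\mu_{t,a_t}=\tilde e_t+\eta_t$, Steps 1 and 2 now give

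$$
\ln\frac1{\delta_0}\ge\ln W^{\sigma_k}_{T+1}\ge-\ln(4k)-\frac{2G}{k^2}\ln(4T)+\frac1{25}\sum_t\phi_t^2-\ln\frac k{\delta_0}.
$$

Multiplying by $25k^2$ and using $k^2\le G$, we obtain

$$
k^2\sum_t(|\tilde e_t|-2k\omega_t)_+^2\le50G\Lambda .\tag{9}
$$

*Step 4: combining the levels.* Assume also the first statement of Lemma A.3.5. The interval onto which we project then contains the true mean. So $|e_t|\le|\tilde e_t|$, and $|\hat\mu_{t,a}-\mu_{t,a}|\le2\sqrt G\,\omega_{t,a}$ for every arm. In particular $Z_{t,a}\le1+16G\le17G$.

If $|e_t|\le4\omega_t$, then $e_t^4/\omega_t^2\le256\omega_t^2$. Otherwise some $k\in\mathcal K$ satisfies $4k\omega_t<|e_t|\le8k\omega_t$, and

$$e_t^4/\omega_t^2\le64k^2e_t^2\le256k^2(|\tilde e_t|-2k\omega_t)_+^2 .$$

By (7), (9) and $|\mathcal K|\le\Lambda$,

$$\sum_tZ_{t,a_t}\le514G+12800G\Lambda^2 .$$

Applying (8) to $\min\{Z_{t,a},17G\}$ gives $\sum_tE_{\pi_t}Z_t\le\Gamma$.

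Over all levels, Steps 1 and 3 each fail with probability at most $2\delta_0$. Step 2, the ridge event and (8) each fail with probability at most $\delta_0$. The total is $7\delta_0=\delta$. ∎

#### A.5.2 One-round analysis

*Proof of Proposition A.5.2.* We keep the notation of Appendix A.3. Put $\Psi=E_\rho\psi$ and $\epsilon=1/(\kappa\lambda)$. Then $I\le\Psi\le2J$ and $\epsilon\le1/(6\ell)\le1/12$. By convexity and Lemma A.3.2(a),

$$H^2(\pi,\pi^\star)\le H^2(\rho,\pi^\star)+b\le5b+4J .$$

For the reward, Steps 1 to 3 show that

$$
\langle\pi^\star-\rho,\mu\rangle/\lambda\le263J-\tfrac23b,\tag{10}
$$

and Step 4 adds the cost of exploration.

*Step 1: small errors.* Suppose $\Psi\le1/64$, and let $z_a=\epsilon\max\{\kappa(\mu_a-u_a),-y_a\}$. Then $|z_a|\le y_a$, and $z_a>0$ only if $\mu_a>u_a$. Moreover,

$$0\le z_a-(\mu_a-u_a)/\lambda\le\epsilon\kappa(u_a-\hat\mu_a)\le\psi_a .$$

Lemma A.3.2(b) applies with $\Phi\le\Psi$. It bounds the left side of (10) by $17\Psi-\frac23b$, which proves (10) in this case.

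*Step 2: badly underestimated arms.* Let $A=\{a:\mu_a>\nu\}$ and $M=\sum_{a\in A}\pi^\star(a)y_a$. Arms in $A$ have $\mu_a>u_a$, so $\psi_a$ includes the cubic term. We claim that, for any value of $\Psi$,

$$M\le2+80J .\tag{11}$$

First suppose $b\le1/2$. Cauchy–Schwarz and (5) give

$$\tfrac14\le(E_\rho s)^2\le\bar h\,E_\rho[s/w]\le\bar h\,(1+\sqrt I).$$

Arms with $y_a\le(1+\sqrt I)^2$ contribute at most $2+2I$ to $M$. Every other arm of $A$ has $w_a\le2y_a$, $1/\bar h\le4\sqrt{y_a}$ and $s_a^2=\epsilon\kappa(\nu-u_a)\le y_a$. For such an arm,

$$\pi^\star(a)y_a=\rho(a)s_aw_ay_a/\bar h\le8\rho(a)y_a^3 .$$

Thus $M\le2+8\Psi\le2+16J$.

Now suppose $b>1/2$, so that $E_q\psi\le4J$. Arms with $y_a\le1$ contribute at most $1$ to $M$. Consider $a\in A\cap S_j$ with $y_a>1$. Since $y_a>\kappa(v-\hat\mu_a)$, we have $2^j\le4y_a$. Let $\bar y_j$ be the average of $y$ over $S_j$.

If any of these arms have $y_a\le\bar y_j$, then $2^j\le4\bar y_j$, and together they contribute at most

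$$\bar y_j\le4\cdot2^{-j}\bar y_j^2\le4\sum_{a'\in S_j}q(a')y_{a'}^2 .$$

For an arm with $y_a>\bar y_j$, note that $\kappa|\mu_a-\mu_{a'}|\le y_a+2^{j-1}+y_{a'}$ for all $a'\in S_j$. The arithmetic–harmonic mean inequality and (1) give

$$
\pi^\star(a)\le\frac1{|S_j|^2}\sum_{a'\in S_j}\frac{f(\mu_a)}{f(\mu_{a'})}
\le\frac{1+y_a+2^{j-1}+\bar y_j}{|S_j|}
\le\frac{5y_a}{|S_j|}\le20\,q(a)y_a^2 .
$$

Summing over arms and over $j$ gives $M\le1+20E_q\psi\le1+80J$. This proves (11).

*Step 3: large errors.* Suppose $\Psi>1/64$, so $J>1/128$. Since $y\le y^2+1/4$, every arm satisfies

$$\kappa|u_a-\mu_a|\le\psi_a+\tfrac14 .\tag{12}$$

By (2) and (12), $E_\rho\mu\ge\nu-\lambda-(\Psi+1)/\kappa$. Also $E_{\pi^\star}\mu\le\nu+M/\kappa$. Using (11),

$$
\langle\pi^\star-\rho,\mu\rangle/\lambda\le1+\frac{3+82J}{12}\le2+7J-\tfrac23b\le263J-\tfrac23b .
$$

This completes the proof of (10).

*Step 4: the cost of exploration.* On $S_j$ we have $\kappa(v-u_a)\le2^j$. Hence $\kappa(v-E_qu)\le\ell$, and so $\kappa\langle\rho-q,u\rangle\le\ell$. By (12),

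$$\kappa\langle\rho-q,\mu\rangle\le\ell+\tfrac12+\Psi+E_q\psi .$$

Since $\frac b2(\Psi+E_q\psi)\le J$, it follows that

$$
\langle\rho-\pi,\mu\rangle/\lambda=\frac b{2\lambda}\langle\rho-q,\mu\rangle\le\epsilon(b\ell+J)\le\frac b6+J .
$$

Adding this to (10) gives $\langle\pi^\star-\pi,\mu\rangle\le\lambda(264J-b/2)\le\frac\lambda2(600J-b)$. ∎
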